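\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Sharp limits to product-form solutions for structured\\ multi-dimensional Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selen, Adan and van Leeuwaarden studied Markov processes in which $c$ independent two-phase components drive a common level, with upward jumps of size at most $K$. For $K=1$, separation of variables gives $2^c$ equations with one root each, and the equilibrium distribution is a linear combination of product forms. We determine how badly this can fail for $K\ge2$. On an open set of rates, a single equation has $(K-1)2^c+1$ roots in $(0,1)$. For special rates, the distribution contains a geometric term multiplied by a polynomial of degree $(K-1)2^c$. Both numbers are best possible. Our examples use downward jumps of size exponential in $c$, and we show that such a degree requires this. We also find the largest degree for Poisson batch arrivals and for symmetric processes. With three or more phases per component, an exponential degree occurs already for $K=1$.
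\end{abstract}

\section{Introduction}

Queues with heterogeneous servers lead to Markov processes with one unbounded coordinate, the level, and many finite coordinates, the phases. Selen, Adan and van Leeuwaarden \cite{SAL}, extending \cite{AR}, treat a class of such processes by separation of variables. With $c$ two-phase components and upward jumps of size at most $K$, they look for an equilibrium distribution of the form
\begin{equation}\label{eq:PF}
p(n_0,\ldots,n_c)=\sum_{j=1}^{2^cK}\alpha_j\,\beta_{0,j}^{n_0}\beta_{1,j}^{n_1}\cdots\beta_{c,j}^{n_c}.
\end{equation}
The method is attractive because the characteristic equation for the $\beta_{0,j}$ splits into $2^c$ scalar equations. For $K=1$, each of these has exactly one root in $(0,1)$, and \eqref{eq:PF} always holds. Three questions are left open in \cite{SAL}. How are the roots distributed over the equations for nonsymmetric processes with $K\ge2$? What replaces \eqref{eq:PF} in degenerate cases? (For one such case a factor linear in $n_0$ is suggested.) And does the theory extend to more than two phases? We give worst-case answers to all three, and for two phases the answers are exact.

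The general spectral theory is well developed. Splitting a characteristic equation by means of Kronecker sums goes back at least to Stern and Elwalid \cite{SE}. Gail, Hantler and Taylor \cite{GHT} count all roots together, and D'Auria, Ivanovs, Kella and Mandjes \cite{DIKM} handle multiple roots of Markov additive processes through Jordan chains. These results allow a multiplicity as large as the total number of roots, but do not say whether independent components can produce it. The related results that we know of suggest small multiplicities. Grassmann \cite{Gr} finds real roots for a class of tridiagonal models. In a Kronecker sum of constant matrices, the sizes of Jordan blocks grow only additively (see \cite{WC}), so that $c$ two-dimensional summands give at most $c+1$. For sums of square roots of polynomials, both the order of a zero \cite{KS} and the number of real zeros \cite{BKLNZ} are polynomially bounded in the number and degree of the terms. We show that, nevertheless, each added component can double a multiplicity.

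\subsection{Motivating example}

The smallest instance of our results can be checked by hand.

\begin{example}[A triple root]\label{ex:triple}
A queue has one server with two phases. In both phases, jobs are served at rate $3125$, single jobs arrive at rate $975$, and pairs arrive at rate $19$. At rate $256$ the phase changes from $0$ to $1$ while two jobs arrive, and at the same rate it changes from $1$ to $0$ while one job arrives. Thus $c=1$ and $K=2$. With $u=5\sqrt{\beta_0}$, the two equations for $\beta_0$ read
\[
u^6-35u^4+195u^2\mp256u+95=(u\mp1)^3(u\pm5)(u^2\mp2u-19)=0 .
\]
The upper signs give a triple root $\beta_0=1/25$, and the lower signs give one root in $(0,1)$. We shall see that the queue length distribution contains the term $n^2\,25^{-n}$.
\end{example}

\subsection{Description of the class of processes and of the results}

The state space is $V\cup W$. The set $V$ is finite, and $W$ consists of the states $(n_0,\ldots,n_c)$ with level $n_0\ge0$ and phases $n_i\in\{0,\ldots,q-1\}$. Component $i$ changes $(n_0,n_i)$ from $(n,j)$ to $(n+k,l)$ at rate $\La_{k,i}(j,l)$, where $k\le K$. A jump to a negative level leads into $V$, and from $V$ the process can enter $W$ only at levels below $K$. The class of \cite{SAL} is the case $q=2$. Throughout we impose Assumption~\ref{as:main} below, which for $q=2$ consists of the standing assumptions of \cite{SAL}.

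Let $p_n$ be the row vector of equilibrium probabilities at level $n$. It always has a finite expansion
\begin{equation}\label{eq:expansion}
p_n=\sum_\beta u_\beta(n)\,\beta^n,\qquad n\ge0,
\end{equation}
with vector polynomials $u_\beta$. We call the largest degree of the $u_\beta$ the \emph{degree} of the process. A representation \eqref{eq:PF} requires degree zero. For $q=2$ and $K\ge2$ we prove the following.

\begin{center}
\begin{tabular}{lll}
Processes & Largest possible degree & \\ \hline
all & $(K-1)2^c$ & Theorem~\ref{th:degree}\\
with Poisson batch arrivals & $(K-1)2^c-1$ & Theorem~\ref{th:degree}\\
symmetric, with $c\ge2$ & $(K-1)(c+1)-1$ & Theorem~\ref{th:symm}
\end{tabular}
\end{center}

Each value is attained with bounded jumps and the usual reflecting boundary, and the polynomial already appears in the distribution of the level alone. The rates in these examples are specially tuned. One consequence, however, persists on an open set of rates: a single equation can have $(K-1)2^c+1$ distinct roots in $(0,1)$, leaving one for each of the others (Theorem~\ref{th:roots}). The downward jumps in the first two rows have size up to about $K2^c$, and this cannot be improved by more than a factor of order $c^3$ (Proposition~\ref{pr:short}).

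For $q\ge3$ and every $K\ge1$ we determine the largest value of the degree plus one up to a factor of two (Theorem~\ref{th:phases}). Hence, among all $K\ge1$ and $q\ge2$, only the case $K=1$, $q=2$ solved in \cite{SAL} has product-form solutions for all rates.

The idea of the construction is as follows. Suppose that an eigenvalue $r(z)$ of the matrix generating function of the rates vanishes to order $m$ at $\zeta$. Adding a two-phase component with generating function $S(z)$ replaces $r$ by $\det(rI+S)$. For a slow component this is close to $r^2$. With a suitable choice of $S$, the $2m$ nearby roots, or all but one of them, coincide at $\zeta$. The work lies in doing this with nonnegative rates, and in making sure that the root contributes to the equilibrium distribution.

\subsection{Structure of the paper}

Section~\ref{sec:model} lists the assumptions, and Section~\ref{sec:upper} derives upper bounds from the equilibrium equations. The construction is developed in Section~\ref{sec:construction} and applied in Section~\ref{sec:extremal}. Section~\ref{sec:symm} treats symmetric processes, and Section~\ref{sec:passage} first passage times. Section~\ref{sec:conclusion} closes with open problems.

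\section{Modeling assumptions}\label{sec:model}

Choose the diagonal of $\La_{0,i}$ so that $\sum_k\La_{k,i}$ has zero row sums, and define
\[
Q_i(z)=\sum_{k\le K}\La_{k,i}z^{-k},\qquad Q(z)=Q_1(z)\oplus\cdots\oplus Q_c(z)=\sum_{k\le K}\La_kz^{-k}.
\]
Here $A\oplus B=A\otimes I+I\otimes B$ is the Kronecker sum, whose eigenvalues are the sums of an eigenvalue of $A$ and an eigenvalue of $B$. We call $Q$ the \emph{symbol} of the process, and write $\one$ for a column vector of ones.

\begin{assumption}\label{as:main}
The process is irreducible, and:
\begin{enumerate}
\item[(i)] each $\sum_k|k|\La_{k,i}$ is finite;
\item[(ii)] each $Q_i(1)$ is an irreducible generator, with equilibrium distribution $\pi_i$;
\item[(iii)] each $\La_{K,i}$ is triangular, with all diagonal entries equal to some $\kappa_i>0$;
\item[(iv)] the mean downward drift $\sum_i\pi_iQ_i'(1)\one$ is positive, so that the process is ergodic.
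\end{enumerate}
\end{assumption}

For $q=2$ these are Assumption~2.1 and the condition of Lemma~2.2 in \cite{SAL}. The process is \emph{symmetric} if all $Q_i$ are equal. It has \emph{Poisson arrivals} if $\La_k=\la_kI$ for $k=1,\ldots,K$. In that case
\begin{equation}\label{eq:poisson}
Q(z)=\la(z)I+Q^{\downarrow}(z),\qquad \la(z)=\sum_{k=1}^K\la_k(z^{-k}-1),
\end{equation}
where $Q^{\downarrow}$ has no upward jumps.

Our upper bounds hold for every boundary behavior. All our examples are of the following special kind. A \emph{queue of depth $L$} is a process satisfying Assumption~\ref{as:main} in which
\begin{itemize}
\item $V$ is one further level, labeled $-1$, and a jump of size $k$ from level $n\ge-1$ goes to level $\max(n+k,-1)$, with the same rates and phase changes as elsewhere;
\item $\La_k=0$ for $k<-L$, and all diagonal entries of $\La_{-1},\ldots,\La_{-L}$ are positive.
\end{itemize}
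Thus $n_0+1$ is a queue length, and $L$ is the largest service batch. Irreducibility follows from the other conditions, since jumps of size $-1$ and $K$ without a phase change are always possible. A queue is determined by its symbol. As a starting point we also allow a scalar symbol ($c=0$), which is absorbed into the first component that is added.

\begin{remark}[Sharing rates]\label{rem:share}
Moving a multiple of $(z^{-k}-1)I$ from one $Q_i$ to another does not change $Q$. Moreover, the smallest diagonal entry of $\La_k$ is the sum of the smallest diagonal entries of the $\La_{k,i}$. In a construction it therefore suffices to check the signs on the diagonal of $\La_k$, rather than of each $\La_{k,i}$. Likewise, a new component without upward jumps satisfies (iii) once it is given a share of $\kappa_1$.
\end{remark}

\section{Analysis of the equilibrium equations}\label{sec:upper}

We first relate the degree to the poles of $Q^{-1}$. Let $\Phi(z)=\sum_{n\ge0}p_nz^{-n-1}$.

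\begin{lemma}\label{lem:poles}
The function $\Phi$ is rational, its poles lie in $0<|z|<1$, and $\Phi Q$ is analytic there. Expansion \eqref{eq:expansion} holds, and the degree of $u_\beta$ is one less than the order of the pole of $\Phi$ at $\beta$. This order is at most the order of the pole of $Q^{-1}$ at $\beta$.
\end{lemma}

\begin{proof}
Grouping $K$ consecutive levels gives an ergodic process of $GI/M/1$ type, whose level probabilities are matrix-geometric \cite[Chapter~1]{Neuts}. So $\Phi$ is rational. It has no poles in $|z|\ge1$, where its series converges absolutely.

The equilibrium equations give $\sum_{n\ge0}p_n\La_{l-n}=0$ for $l\ge K$. Hence, for $|z|=1$,
\[
\Phi(z)\,z^KQ(z)=\sum_{l<K}\Bigl(\sum_{n\ge0}p_n\La_{l-n}\Bigr)z^{K-1-l}.
\]
The right-hand side and $z^KQ(z)$ are absolutely convergent power series. After multiplication by the denominator of $\Phi$, the maximum principle extends the identity to the disc. Since $\La_K$ is invertible by (iii), $\Phi$ has no pole at $0$. Finally, $p_n=\sum_\beta\Res_{z=\beta}z^n\Phi(z)$, which gives \eqref{eq:expansion}.
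\end{proof}

The next lemma is a standard root count, cf.\ \cite{GHT}. Zeros are counted with multiplicity unless we call them distinct.

\begin{lemma}\label{lem:count}
Let $H(z)$ be an $N\times N$ matrix such that $z^KH(z)$ is analytic for $|z|<1$, continuous for $|z|\le1$ and invertible at $0$. Suppose that for $|z|=1$ all eigenvalues of $H(z)$ have nonpositive real part. Then, for every $\eps\ge0$, $\det(H(z)-\eps I)$ has at most $KN$ zeros in $0<|z|<1$.
\end{lemma}

\begin{proof}
For $\eps>0$ the function $\det(z^K(H(z)/\eps-I))$ has no zeros on the unit circle, and it tends uniformly to $(-z^K)^N$ as $\eps\to\infty$. It therefore has $KN$ zeros in the disc for every $\eps>0$. Hurwitz's theorem gives the case $\eps=0$.
\end{proof}

By Gershgorin's theorem, the eigenvalues of each $Q_i(z)$ have nonpositive real part on the unit circle. So $\det Q$ has at most $Kq^c$ zeros in $0<|z|<1$, and
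\begin{equation}\label{eq:trivial}
\text{every process has degree at most } Kq^c-1 .
\end{equation}

For the rest of this section let $q=2$. For $z\in(0,1)$ the off-diagonal entries of $Q_i(z)$ are positive, so its eigenvalues $\theta_i^-(z)<\theta_i^+(z)$ are real and distinct. The \emph{separated equations} are
\begin{equation}\label{eq:sep}
h_x(z):=\sum_{i=1}^c\theta_i^{x_i}(z)=0,\qquad x\in\{-,+\}^c .
\end{equation}
Up to the factor $2z^K$, these are the equations (3.8) of \cite{SAL}. On $(0,1)$ the matrix $Q$ is analytically diagonalizable with eigenvalues $h_x$. The order of a pole of $Q^{-1}$ in $(0,1)$ is thus the largest order of vanishing of a single $h_x$ at that point. Let $N_x$ be the number of zeros of $h_x$ in $(0,1)$.

\begin{lemma}\label{lem:upper}
We have $N_x\ge1$ for all $x$, and $\sum_xN_x\le K2^c$. In particular $N_x\le(K-1)2^c+1$. In $0<|z|<1$, at most $(K-1)2^c$ zeros of $\det Q$ lie outside $(0,1)$.
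\end{lemma}

\begin{proof}
We argue as in \cite[Lemma~3.3]{SAL}. As $z\downarrow0$, $z^Kh_x(z)$ tends to $\sum_i\kappa_i>0$. We have $h_x(1)<0$ unless all signs are $+$, and in that case $h_x(1)=0$ and $h_x'(1)>0$ by (iv). So $N_x\ge1$. The rest follows from Lemma~\ref{lem:count} and $\det Q=\prod_xh_x$.
\end{proof}

\begin{lemma}\label{lem:poisson}
With Poisson arrivals and $K\ge2$, the zeros of each $h_x$ in $(0,1)$ are simple.
\end{lemma}

\begin{proof}
Let $h_x(\zeta)=0$. As a function of $1/z$, $\la(z)$ is increasing and strictly convex, and it vanishes at $1$. Its tangent at $1/\zeta$ is therefore $\tilde\la(1/z-1)-\eps$ with $\tilde\la,\eps>0$. Replace $\la(z)$ in \eqref{eq:poisson} by this tangent, and call the resulting eigenvalues $\tilde h_{x'}$. Each $\tilde h_{x'}$ tends to $+\infty$ at $0$ and is negative at $1$, so it has a zero in $(0,1)$. By Lemma~\ref{lem:count} with $K=1$, there are at most $2^c$ zeros in total. Hence each $\tilde h_{x'}$ has exactly one, and it is simple. Since $\tilde h_x$ and $h_x$ have the same value and derivative at $\zeta$, we get $h_x'(\zeta)\ne0$.
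\end{proof}

\section{Construction of multiple roots}\label{sec:construction}

For a queue of depth $L$, put $g_j=\sum_{n\ge-1}p_n\La_{-n-1-j}$. Here $g_j$, $j\ge1$, is the rate of jumps that overshoot level $-1$ by $j$. The equilibrium equations at level $-1$ say that $\sum_{j\ge0}g_j=0$, and those at the other levels then give
\begin{equation}\label{eq:G}
\bigl(p_{-1}+\Phi(z)\bigr)Q(z)=G(z):=\sum_{j=1}^Lg_j(z^j-1).
\end{equation}
The vectors $g_1,\ldots,g_L$ are nonnegative and $g_1$ is positive. So all entries of $G(z)$ are negative for $z\in(-1,1)$.

Let $\zeta$ be real with $0<|\zeta|<1$. We call $\zeta$ a \emph{visible root of order $m$} if
\begin{itemize}
\item $0$ is an algebraically simple eigenvalue of $Q(\zeta)$, and $\det Q$ has a zero of order $m$ at $\zeta$;
\item the left and right null vectors $v$ and $y$ of $Q(\zeta)$ satisfy $v\one\ne0$ and $G(\zeta)y\ne0$.
\end{itemize}
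In that case $Q(z)$ has a real analytic eigenvalue $r(z)$ with a zero of order $m$ at $\zeta$, and the leading term of $Q(z)^{-1}$ is a nonzero multiple of $yv/r(z)$. By \eqref{eq:G}, $\Phi\one$ has a pole of order $m$. Thus the level distribution $p_n\one$ contains $\zeta^n$ multiplied by a polynomial of degree exactly $m-1$.

\medskip\noindent\textbf{Example~\ref{ex:triple} (continued).}
Here $G(z)=g_1(z-1)$. The null vectors of $Q(z)$ at a zero of $h_-$ are $v=(\sqrt z,-1)$ and $y=(1,-\sqrt z)^T$. There is such a zero at $\sqrt z=(1+2\sqrt5)/5>1$, where $\Phi$ is finite. By \eqref{eq:G}, $g_1$ is proportional to $(1+2\sqrt5,\,5)$. It follows that $1/25$ is a visible root of order $3$. This process is symmetric and satisfies Assumptions 4.1 and 4.4 of \cite{SAL}. So Theorem~4.8 there needs an additional hypothesis that excludes multiple roots.

\subsection{Adding a slow component}

We begin with a continuity property. In the next lemma $q=1$ is allowed, in which case no component is added and $Q$ is perturbed by a multiple of $I$.

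\begin{lemma}\label{lem:cont}
Let $Q$ be a queue of depth $L$. Let $S_\eps(z)$ be real $q\times q$ matrix polynomials of degree at most $L$ that tend to $0$ as $\eps\downarrow0$. Suppose that their off-diagonal entries have nonnegative coefficients, and that $S_\eps(1)$ is an irreducible generator whose equilibrium distribution tends to $\pi'$. Then $Q\oplus S_\eps$ is a queue of depth $L$ for small $\eps$, and its function $G_\eps$ tends to $G\otimes\pi'$.
\end{lemma}

\begin{proof}
The diagonals of $\La_{-1},\ldots,\La_{-L}$ and the drift remain positive, so the first claim follows from Remark~\ref{rem:share}.

By (iv), the Perron eigenvalue of $Q(z)$ is negative just below $z=1$. Choose $z_1\in(0,1)$, $\eta>0$ and a positive vector $\xi$ with $Q(z_1)\xi=-2\eta\xi$, and let $f=z_1^{-n_0}\xi(n_1,\ldots,n_c)$. The generator $\mathcal A_\eps$ of the new queue satisfies $\mathcal A_\eps f\le-\eta f+C$, with $C$ independent of small $\eps$. The equilibrium mean of $f$ is then at most $C/\eta$, so the equilibrium distributions are tight.

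Consider any limit point. The new phase has distribution $\pi'$, and for each fixed value of this phase the limit solves the equilibrium equations of $Q$. So the limit is $p\otimes\pi'$. The $g_j$ are finite sums, and hence converge as claimed.
\end{proof}

The new component will be a rescaled copy of a fixed matrix. Let $e\in\{-1,1\}$. An \emph{$(m,M)$-template of sign $e$} is a real $q\times q$ matrix $T(w)$ such that
\begin{itemize}
\item its off-diagonal entries are constants, and its diagonal entries are polynomials with leading term $ew^m$;
\item $\det T(w)$ has a zero of order $M\ge1$ at $w=0$;
\item $T(0)$ has rank $q-1$, and its left and right null vectors $v'$ and $y'$ satisfy $v'_0y'_0\ne0$.
\end{itemize}
Rows and columns are numbered from $0$. Given the second condition, the third says that deleting row and column $0$ from $T(0)$ leaves an invertible matrix. A template is \emph{positive} if its off-diagonal entries are positive.

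At a visible root of order $m$ we can write $r(z)=e\,w(z)^m$, where $w$ is real analytic, $w(\zeta)=0$ and $w'(\zeta)\ne0$. If $m$ is odd, both signs $e$ are available, because $w$ may be replaced by $-w$.

\begin{lemma}\label{lem:add}
Let $\zeta$ be a visible root of order $m$ of a queue $Q$ of depth $L$, with $r=ew^m$. Let $T$ be an $(m,M)$-template of sign $e$ with $M<L$, and suppose that $T$ is positive if $\zeta>0$. Then there is a $q\times q$ matrix polynomial $S$ such that $Q\oplus S$ is a queue of depth $L$ with a visible root of order $M$ at $\zeta$.

The vanishing eigenvalue is $r+\theta$, where $\theta(z)$ is an eigenvalue of $S(z)$ with $\theta(\zeta)=0$. The diagonal entries of $S(\zeta)$ have the same signs as those of $T(0)$.
\end{lemma}

\begin{proof}
\emph{Off-diagonal rates.} For $j\ne l$ let $N_{jl}(z)=T_{jl}+C(z-\zeta)^{M+1}$. If $\zeta>0$, take $C=0$. If $\zeta<0$, take $C$ so large that all coefficients are positive. Let $\pi'$ be the equilibrium distribution for the positive rates $N_{jl}(1)$.

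We may assume that
\begin{equation}\label{eq:nonzero}
v'\one\ne0\qquad\text{and}\qquad\pi'y'\ne0 .
\end{equation}
Indeed, replace $T$ and $N$ by $D^{-1}TD$ and $D^{-1}ND$, where $D=\diag(d,1,\ldots,1)$ and $d$ is large. This divides the rates out of phase $0$ by $d$ and multiplies the rates into it by $d$. The balance equation at phase $0$ gives $\pi'_j=O(d^{-2})$ for $j\ne0$. The null vectors become $v'D$ and $D^{-1}y'$, so the two quantities in \eqref{eq:nonzero} become $dv_0'+O(1)$ and $y_0'/d+O(d^{-2})$. Fix $d$ so that both are nonzero.

\emph{Definition of $S$.} Let $\Gamma=\diag(\gamma_0,\ldots,\gamma_{q-1})=\diag(1+\eps,1,\ldots,1)$. For $j\ne l$ put $S_{jl}=\eps^m\gamma_jN_{jl}$. Let $S_{jj}$ be the unique polynomial of degree at most $M+1$ with
\[
S_{jj}(z)=\eps^m\gamma_jT_{jj}\bigl(w(z)/\eps\bigr)-r(z)+O\bigl((z-\zeta)^{M+1}\bigr),\qquad S_{jj}(1)=-\sum_{l\ne j}S_{jl}(1).
\]
As $\eps\downarrow0$, $\eps^m\gamma_jT_{jj}(w/\eps)$ tends to $ew^m=r$, uniformly in a complex neighborhood of $\zeta$. So the interpolation data tend to $0$, and $S\to0$. The equilibrium distribution of $S(1)$ is proportional to $\pi'\Gamma^{-1}$. Hence Lemma~\ref{lem:cont} applies.

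\emph{Order of the root.} By construction,
\[
r(z)I+S(z)=\eps^m\,\Gamma\,T\bigl(w(z)/\eps\bigr)+O\bigl((z-\zeta)^{M+1}\bigr).
\]
So $\det(rI+S)$ has a zero of order exactly $M$ at $\zeta$. The matrix $S(\zeta)=\eps^m\Gamma T(0)$ has rank $q-1$, with null vectors $v'\Gamma^{-1}$ and $y'$. Their product
\[
v'\Gamma^{-1}y'=v'y'-\frac{\eps}{1+\eps}\,v_0'y_0'
\]
is nonzero for all small $\eps>0$. Therefore $0$ is an algebraically simple eigenvalue of $S(\zeta)$. Let $\theta(z)$ be its analytic continuation. The other factors of $\det(rI+S)$ do not vanish at $\zeta$, so $r+\theta$ has a zero of order $M$. For small $\eps$, no nonzero eigenvalue of $Q(\zeta)$ is canceled by an eigenvalue of $S(\zeta)$. Thus $0$ is an algebraically simple eigenvalue of $Q(\zeta)\oplus S(\zeta)$, and $\det(Q\oplus S)$ has a zero of order $M$.

\emph{Visibility.} The new null vectors are $v\otimes v'\Gamma^{-1}$ and $y\otimes y'$. By Lemma~\ref{lem:cont}, the two quantities that must be nonzero tend to $(v\one)(v'\one)$ and $(G(\zeta)y)(\pi'y')$. These limits are nonzero by \eqref{eq:nonzero}.
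\end{proof}

Note that $S$ has no upward jumps, so Lemma~\ref{lem:add} preserves Poisson arrivals and their rates. We next collect the templates that we need.

\begin{lemma}\label{lem:templates}
Let $q\ge2$. The following templates exist.
\begin{enumerate}
\item[(a)] For all $m$ and $e$, an $(m,qm)$-template.
\item[(b)] For even $m$ and all $e$, a positive $(m,qm)$-template.
\item[(c)] For $q=2$, odd $m$ and all $e$, a positive $(m,2m-1)$-template. The two diagonal entries of $T(0)$ have a common sign, which changes with $e$.
\item[(d)] For $1\le M\le q-1$ and $e=1$, a positive $(1,M)$-template.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $T=ew^mI+J$, where $J$ is similar to a single nilpotent Jordan block. A generic similarity gives $v_0'y_0'\ne0$.

(b) The polynomial $w^{qm}+(-e)^q$ has even degree and simple roots. It is a product of real monic quadratics, and hence of pairwise coprime real monic polynomials $P_0,\ldots,P_{q-1}$ of degree $m$. Put $eP_j$ on the diagonal, $1$ in the positions $(j,j+1\bmod q)$, and $0$ elsewhere. Then
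\[
\det T=e^q\prod_jP_j-(-1)^q=e^qw^{qm}.
\]
Deleting row and column $0$ from $T(0)$ leaves a triangular matrix with nonzero diagonal.

It remains to make all off-diagonal entries positive. The derivative of $\det T$ with respect to the lower coefficients of the $P_j$ is
\[
(\dot P_0,\ldots,\dot P_{q-1})\mapsto e^q\sum_j\dot P_j\prod_{l\ne j}P_l .
\]
By coprimality, this is a bijection onto the polynomials of degree below $qm$. By the implicit function theorem, we can replace the zero entries by a small positive number and adjust the $P_j$ so that $\det T$ is unchanged.

(c) For small $\eta>0$, the polynomial $w^{2m-1}(w-1)+\eta^2$ is positive at $0$ and $1$ and negative at $1/2$. It thus has two real roots, and factors as $P_0P_1$ with $P_0,P_1$ real and monic of odd degree $m$. Take
\[
T=\begin{pmatrix}eP_0&\eta\\ \eta&eP_1\end{pmatrix}.
\]
Then $\det T=w^{2m-1}(w-1)$ and $P_0(0)P_1(0)=\eta^2>0$.

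(d) Take a real matrix $J$ with $J\one=0$ and $\one^TJ=0$ whose restriction to $\one^\perp$ has exactly one Jordan block with eigenvalue $0$, of size $M$. A generic similarity on $\one^\perp$ makes entry $0$ of both null vectors in $\one^\perp$ nonzero. Then $T=wI+\one\one^T+\eta J$ is as required for small $\eta>0$.
\end{proof}

\subsection{Two starting points}

Write $\sigma(z)=z+z^2+\cdots+z^L$. The first starting point is a queue without phases.

\begin{lemma}\label{lem:scalar}
Let $K,L\ge1$. For small $\rho>0$,
\[
r(z)=(\sigma(z)-L)\,(1+\rho/z)^{K-1}(1-K\rho/z)
\]
is a scalar queue of depth $L$, and $K\rho$ is a visible root of order $1$. If $K\ge2$, then $-\rho$ is a visible root of order $K-1$, and $\la'(-\rho)\ne0$.
\end{lemma}

\begin{proof}
The last two factors multiply to $1-\sum_{k=1}^KR_kz^{-k}$, where
\[
R_k=\Bigl(K\tbinom{K-1}{k-1}-\tbinom{K-1}{k}\Bigr)\rho^k>0 .
\]
So in $r$ the coefficient of $z^{-k}$ is $LR_k+O(\rho^{k+1})>0$ for $1\le k\le K$, and that of $z^k$ is $1+O(\rho)$ for $1\le k\le L$. Also $r(1)=0$ and $r'(1)>0$. The roots are visible because $G<0$ on $(-1,1)$.

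For the last claim, the derivative of $r-\la$ at $-\rho$ tends to $1$ as $\rho\downarrow0$. On the other hand, $r'(-\rho)=0$ if $K\ge3$, and $r'(-\rho)=3(L-\sigma(-\rho))/\rho\to\infty$ if $K=2$.
\end{proof}

The second starting point extends Example~\ref{ex:triple} to every $K\ge2$ and every depth.

\begin{lemma}\label{lem:start}
Let $K\ge2$ and $L\ge1$. There is a queue of depth $L$ with one two-phase component and a visible root $\zeta\in(0,1)$ of order $2K-1$, at which $\theta_1^-$ vanishes.
\end{lemma}

\begin{proof}
\emph{A polynomial identity.} For small $\delta>0$ let $P(s)=(1-s)^{2K-1}(\delta-s)$, which is monic of degree $2K$. Expand $-\sqrt{P(s)}=\sum_k\tilde b_ks^k$ at $s=0$. Then
\[
\tilde b_0=-\sqrt\delta,\qquad \tilde b_k=\delta^{1/2-k}\Bigl(\bigl|\tbinom{1/2}{k}\bigr|+O(\delta)\Bigr),\quad k\ge1 .
\]
Define $b(s)=\sum_{k=0}^Kb_ks^k$ by $b_k=\tilde b_k$ for $k<K$ and $b_K=1$. The polynomial $b^2-P$ is divisible by $s^K$ and has degree below $2K$. Hence
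\begin{equation}\label{eq:identity}
b(s)^2-s^{K-1}a(s)=P(s)\qquad\text{with}\qquad a(s)=\sum_{k=1}^Ka_ks^k .
\end{equation}
As $\delta\downarrow0$, $b_0$ and the coefficients of $P$ stay bounded, and $b_1,\ldots,b_{K-1}$ tend to $+\infty$. So $a_k\ge b_{K-1}b_k-O(1)\to\infty$ for $1\le k\le K$. Fix $\delta<1$ so small that $a_k,b_k>0$ for $k\ge1$, that $b(1)>1$, and, if $K=2$, that $a_1>b(1)$. The last is possible because then $a_1=b_1^2+O(1)$ and $b(1)=b_1+O(1)$.

\emph{The queue.} For small $\zeta>0$, and with $s=\zeta/z$, let
\[
Q(z)=\begin{pmatrix}b(s)+\mu_0\,\sigma(z)/L&a(s)\\ s^{K-1}&b(s)+\mu_1\,\sigma(z)/L\end{pmatrix},
\]
where $\mu_0=-b(\zeta)-a(\zeta)$ and $\mu_1=-b(\zeta)-\zeta^{K-1}$. Then $Q(1)\one=0$. We now let the $2K$ numbers $b_0,\ldots,b_{K-1},a_1,\ldots,a_K$ vary near the values chosen above.

The function $\det Q(\zeta/s)$ depends polynomially on these numbers and on $\zeta$. At $\zeta=0$ it equals $b^2-s^{K-1}a$. Consider its first $2K$ Taylor coefficients at $s=1$. At $\zeta=0$, their derivative in a direction $(\dot b,\dot a)$ consists of the Taylor coefficients of $2b\dot b-s^{K-1}\dot a$, a polynomial of degree below $2K$. If they vanish, then $s^K$ divides $b\dot b$. Since $b_0\ne0$ and $\deg\dot b<K$, this forces $\dot b=0$, and then $\dot a=0$.

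By the implicit function theorem, for small $\zeta$ we can therefore adjust the $2K$ numbers, by amounts tending to $0$, so that these Taylor coefficients are those of $P$. Then $\det Q$ has a zero of order exactly $2K-1$ at $z=\zeta$. All upward rates are positive and $O(\zeta)$, while $\mu_0,\mu_1\to\sqrt\delta$. The matrix $\La_K$ is upper triangular with both diagonal entries $\zeta^K$. So $Q$ is a queue of depth $L$.

\emph{Visibility.} By \eqref{eq:identity}, as $\zeta\downarrow0$,
\[
Q(\zeta)\to\begin{pmatrix}b(1)&b(1)^2\\1&b(1)\end{pmatrix}.
\]
The limit has eigenvalues $0$ and $2b(1)>0$, so for small $\zeta$ the zero eigenvalue is simple and equals $\theta_1^-(\zeta)$. The null vectors tend to $v=(1,-b(1))$ and $y=(b(1),-1)^T$, and $v\one\ne0$.

Balancing the flows across each cut between levels, and summing over the cuts, gives $\min(\mu_0,\mu_1)\sum_{n\ge0}p_n\one=O(\zeta)$. The phase distribution is proportional to $(\zeta^{K-1},a(\zeta))$. Its limit $\pi_*$ is $(0,1)$ if $K\ge3$, and is proportional to $(1,a_1)$ if $K=2$. Hence $p_{-1}\to\pi_*$ and $G(\zeta)\to-\sqrt\delta\,\pi_*$. In both cases $\pi_*y<0$, so the root is visible for small $\zeta$.
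\end{proof}

\section{Extremal processes}\label{sec:extremal}

We can now match the upper bounds of Section~\ref{sec:upper}.

\begin{theorem}\label{th:degree}
Let $q=2$, $K\ge2$ and $c\ge1$.
\begin{enumerate}
\item[(i)] The largest degree of a process is $(K-1)2^c$.
\item[(ii)] The largest degree of a process with Poisson arrivals is $(K-1)2^c-1$.
\end{enumerate}
Both values are attained in the level distribution of a queue of depth $L=(K-1)2^c+2$.
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:upper}, a pole of $Q^{-1}$ has order at most $(K-1)2^c+1$ if it lies in $(0,1)$, and at most $(K-1)2^c$ otherwise. Lemma~\ref{lem:poles} gives the upper bound. For the example, start from Lemma~\ref{lem:start} and add $c-1$ components by Lemma~\ref{lem:add}, using the templates in Lemma~\ref{lem:templates}(c). The orders satisfy $m_1=2K-1$ and $m_{i+1}=2m_i-1$. They are all odd, and $m_c=(K-1)2^c+1$.

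(ii) By Lemma~\ref{lem:poisson}, the poles in $(0,1)$ are now simple, so all poles have order at most $(K-1)2^c$. For the example, start from the root $-\rho$ of order $K-1$ in Lemma~\ref{lem:scalar}. Add $c$ components using the templates in Lemma~\ref{lem:templates}(a). Each of them doubles the order.
\end{proof}

Splitting the multiple root shows that separation of variables can distribute the roots as unevenly as Lemma~\ref{lem:upper} permits.

\begin{theorem}\label{th:roots}
Let $q=2$, $K\ge2$, $c\ge1$ and $L=(K-1)2^c+2$, and let $x\ne(+,\ldots,+)$. Among the rates with jumps in $[-L,K]$ that satisfy Assumption~\ref{as:main}, there is a nonempty relatively open set on which the equation $h_x=0$ has $(K-1)2^c+1$ distinct roots in $(0,1)$, and each other separated equation has exactly one. No process has more roots of one separated equation in $(0,1)$.
\end{theorem}

\begin{proof}
The last claim is part of Lemma~\ref{lem:upper}. Put $M=(K-1)2^c+1$, and number the components so that $x_1=-$. Repeat the construction for Theorem~\ref{th:degree}(i). At each step the nonzero eigenvalue of $S(\zeta)$ is its trace. Since the order is odd, we may choose $e$, and by Lemma~\ref{lem:templates}(c) this lets us choose the sign of the trace. So we can make $\theta$ either the larger or the smaller eigenvalue of the new component. We obtain a queue in which the prescribed function $h_x$ has a zero of order $M$ at $\zeta$.

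Choose distinct real points $\zeta_1,\ldots,\zeta_M$ within distance $\eps$ of $\zeta$. Let $U$ be the polynomial of degree below $M$ that interpolates $h_x(z)/(1-z)$ at these points. As $\eps\downarrow0$, $U$ tends to the Taylor polynomial of degree $M-1$ at $\zeta$, which is $0$. By Lemma~\ref{lem:cont} with $q=1$, the symbol $Q+(z-1)U(z)I$ is a queue of depth $L$ for small $\eps$. Its function $h_x$ vanishes at every $\zeta_j$.

By Lemma~\ref{lem:upper}, these zeros are simple, $h_x$ has no others, and each other equation has exactly one simple root. Simple real zeros persist under small changes of the rates, and Lemma~\ref{lem:upper} excludes new ones.
\end{proof}

\begin{remark}[Size of the weights]
For the queues in this proof all poles of $\Phi$ are simple, so $p_n\one=\sum_\beta\alpha_\beta\beta^n$. But the weights cancel massively. Integrating over a fixed small circle around $\zeta$ gives
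\[
\sum_{j=1}^M\alpha_{\zeta_j}(\zeta_j-\zeta)^{M-1}=\frac1{2\pi\mathrm i}\oint(z-\zeta)^{M-1}\Phi(z)\one\,dz .
\]
By \eqref{eq:G} and Lemma~\ref{lem:cont}, the right-hand side tends to the leading Laurent coefficient of the unperturbed $\Phi\one$, which is nonzero. Hence $\sum_j|\alpha_{\zeta_j}|\ge C\eps^{-(K-1)2^c}$ for small $\eps$, with $C>0$ independent of $\eps$.
\end{remark}

We next show that long downward jumps are needed. We use the following theorem of Kayal and Saha \cite{KS}, in the form given in \cite[Theorem~1]{GJ}. If $f_i$ and $\varphi_i$ are complex polynomials of degree at most $d$ with $f_i(0)\ne0$, and the power series $\sum_{i=1}^n\varphi_i\sqrt{f_i}$ is not zero, then its order at $0$ is at most $dn^2+n$.

\begin{proposition}\label{pr:short}
If $q=2$ and $\La_k=0$ for $k<-L$, where $L\ge1$, then the degree is less than $3(K+L)(c+1)^3$.
\end{proposition}

\begin{proof}
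Fix $\beta$ with $0<|\beta|<1$. The eigenvalues of $2z^KQ(z)$ have the form $P(z)+\sum_i\pm\sqrt{\Delta_i(z)}$, where $P$ and the nonzero discriminants $\Delta_i$ are polynomials of degree at most $2(K+L)$. Substitute $z=\beta+u^2$ and take the powers of $u$ out of the square roots. This gives sums as above with $n=c+1$ and $d=4(K+L)$, and none of them is zero because $\det Q\not\equiv0$. So near $\beta$ all eigenvalues of $Q(z)$ have modulus at least $C|z-\beta|^\omega$, where $\omega=3(K+L)(c+1)^2$ and $C>0$.

For each $z$, triangularize every $Q_i(z)$ by a unitary matrix. Then $Q(z)$ becomes $D+N$, where $D$ is diagonal, $N$ is bounded near $\beta$, and $N$ raises $n_1+\cdots+n_c$ by one. Thus $(D^{-1}N)^{c+1}=0$, and the Neumann series gives $\|Q(z)^{-1}\|=O(|z-\beta|^{-(c+1)\omega})$. Now apply Lemma~\ref{lem:poles}.
\end{proof}

With more than two phases, the restriction to $K=1$ no longer helps.

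\begin{theorem}\label{th:phases}
Let $q\ge3$ and $c\ge1$, and put
\[
M=\begin{cases}2\lfloor(q-1)/2\rfloor\,q^{c-1}&\text{if }K=1,\\ (K-1)q^c&\text{if }K\ge2.\end{cases}
\]
There is a queue with Poisson arrivals and depth $M+1$ whose level distribution contains a geometric term multiplied by a polynomial of degree $M-1$. Moreover $M\ge Kq^c/2$, while every process has degree at most $Kq^c-1$.
\end{theorem}

\begin{proof}
For $K\ge2$, start from the root $-\rho$ in Lemma~\ref{lem:scalar} and use Lemma~\ref{lem:templates}(a) $c$ times. For $K=1$, start from the simple root $\rho$. Use Lemma~\ref{lem:templates}(d) once, to reach the even order $2\lfloor(q-1)/2\rfloor$, and then Lemma~\ref{lem:templates}(b) $c-1$ times. The upper bound is \eqref{eq:trivial}.
\end{proof}

For instance, single Poisson arrivals and $c$ three-phase servers can produce degree $2\cdot3^{c-1}-1$. An extension of \eqref{eq:PF} to all processes with more phases must therefore change the factor $\beta_0^{n_0}$, and not only the factors that describe the phases.

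\section{Symmetric processes}\label{sec:symm}

For identical components, the growth in $c$ is linear. Here the example rests on the additivity of Jordan blocks mentioned in the introduction.

\begin{theorem}\label{th:symm}
Let $q=2$, $K\ge2$ and $c\ge2$. The largest degree of a symmetric process is $(K-1)(c+1)-1$. It is attained in the level distribution of a queue with Poisson arrivals and depth $(K-1)(c+1)+1$.
\end{theorem}

\begin{proof}
Put $M=(K-1)(c+1)$. The eigenvalues of $Q$ are $h_l=(c-l)\theta_1^++l\theta_1^-$ for $l=0,\ldots,c$. The $2\times2$ matrix $H_l=(c-2l)Q_1+l(\tr Q_1)I$ has eigenvalues $h_l$ and $h_{c-l}$, and it satisfies the hypotheses of Lemma~\ref{lem:count}. So $\det H_l=h_lh_{c-l}$ has at most $2K$ zeros in $0<|z|<1$; compare \cite[Lemma~4.5]{SAL}. By Lemma~\ref{lem:upper}, each factor has a zero in $(0,1)$. Poles of $Q^{-1}$ in $(0,1)$ thus have order at most $2K-1\le M$, and $\det H_l$ has at most $2K-2$ zeros elsewhere.

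Let $\chi(z,s)=\prod_{l=0}^c(s-h_l(z))$. This is symmetric in $\theta_1^+$ and $\theta_1^-$, so its coefficients are analytic in $0<|z|<1$. We have $\chi(z,Q(z))=0$ on $(0,1)$, where $Q$ is diagonalizable, and hence everywhere. It follows that $\chi(z,0)Q(z)^{-1}$ is analytic. Since $\chi(z,0)^2=\prod_l\det H_l(z)$, poles outside $(0,1)$ also have order at most $M$. This proves the upper bound.

For the example, take $r$ from Lemma~\ref{lem:scalar} with $L=M+1$, and let $\zeta=-\rho$. The polynomial $\tau(z)=((z-\zeta)/(1-\zeta))^{L}$ has positive coefficients and $\tau(1)=1$. For small $\eps>0$,
\[
Q_i(z)=\frac{r(z)}cI+\eps\begin{pmatrix}-\tau(z)&1\\ \tau(z)&-\tau(z)\end{pmatrix},\qquad i=1,\ldots,c,
\]
defines a symmetric queue of depth $L$ with Poisson arrivals. We have $Q=rI+\eps E+O((z-\zeta)^{M+1})$, where $E$ is the Kronecker sum of $c$ copies of $\bigl(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\bigr)$. Now $E^{c+1}=0$, and the only nonzero entry of $E^c$ is $c!$, in row $(0,\ldots,0)$ and column $(1,\ldots,1)$. Therefore
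\[
(rI+\eps E)^{-1}=\sum_{j=0}^c\frac{(-\eps E)^j}{r^{j+1}}
\]
has a pole of order $M$ at $\zeta$, and $Q^{-1}=(I+O(z-\zeta))(rI+\eps E)^{-1}$ has the same leading term. All entries of $G(\zeta)$ are negative, so $G(\zeta)E^c\one\ne0$. By \eqref{eq:G}, $\Phi\one$ has a pole of order $M$.
\end{proof}

\section{First passage times}\label{sec:passage}

Suppose that arrivals are Poisson. Start the process in equilibrium, switch off the arrivals, and let $F(t)$ be the probability that $V$ has not been reached by time $t$. In \cite[Section~6]{SAL} this function describes the waiting time, and it is written as a linear combination of exponentials when the process is symmetric and has product form. In general it contains Erlang terms, and we can determine their largest order.

\begin{theorem}\label{th:passage}
Let $q=2$, $K\ge2$ and $c\ge1$, and assume Poisson arrivals. Then $F(t)$ is a finite sum of exponentials multiplied by polynomials in $t$ of degree at most $(K-1)2^c-1$. This degree is attained.
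\end{theorem}

\begin{proof}
Let $F_n(t)$ be the column vector of the corresponding probabilities when the process starts at level $n$. The set $V$ has not been reached as long as the total downward displacement is at most $n$. With $Q^\downarrow$ as in \eqref{eq:poisson}, this gives
\[
\sum_{n\ge0}z^nF_n(t)=\frac{\mathrm e^{tQ^\downarrow(z)}\one}{1-z},\qquad|z|<1 .
\]
Insert $p_n=\sum_\beta\Res_{z=\beta}z^n\Phi(z)$ into $F(t)=\sum_{n\ge0}p_nF_n(t)$. We have $\mathrm e^{tQ^\downarrow}=\mathrm e^{-t\la}\mathrm e^{tQ}$, and $\Phi(\mathrm e^{tQ}-I)$ is analytic in $0<|z|<1$ by Lemma~\ref{lem:poles}. Hence
\[
F(t)=\sum_\beta\Res_{z=\beta}\ \mathrm e^{-t\la(z)}\frac{\Phi(z)\one}{1-z}.
\]
A pole of $\Phi\one$ of order $M$ at $\beta$ contributes $\mathrm e^{-t\la(\beta)}$ times a polynomial in $t$. Its degree is at most $M-1$, with equality if $\la'(\beta)\ne0$. The upper bound now follows from Theorem~\ref{th:degree}(ii).

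In the example for that theorem, the pole at $-\rho$ has order $(K-1)2^c\ge2$. The arrival rates are those of Lemma~\ref{lem:scalar}, so $\la'(-\rho)\ne0$. By Lemmas \ref{lem:upper} and \ref{lem:poisson}, all other poles lie in $(0,1)$ and are simple. They cannot cancel the leading term.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For two-phase components, each of the $2^c$ separated equations must have a root in $(0,1)$. We have shown that this is the only restriction on how far the roots can concentrate. All remaining $(K-1)2^c$ roots can belong to one equation, and they can merge with its compulsory root into a single pole of the generating function of the queue length. A version of \eqref{eq:PF} that covers the whole class of \cite{SAL} must thus allow polynomial factors of degree $(K-1)2^c$, and this degree suffices.

Two gaps remain. For $q\ge3$, Theorem~\ref{th:phases} determines the largest pole order only up to a factor of two. For two-phase components with downward jumps of a fixed size, Proposition~\ref{pr:short} bounds the degree by a cubic in $c$, and we do not know the true order of growth.

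\end{document}
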